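# One Head Is Enough: A Short Proof of the Generalization Rate for In-Context Learning with Linear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear transformer compresses its context into a memory of fixed size, and can be regarded as a function of a context distribution and a query. Liu and Zhou recently proved that empirical risk minimization over such transformers converges at a dimension-independent rate under two-staged sampling. We give a short proof of their theorem, for the same estimator and hypothesis space. Under their choice of parameters, the desired rate has the order of $m/\sqrt N$, where $m$ is the number of features and $N$ the number of tasks. A global Rademacher bound therefore suffices, and only a single attention head has to be discretized. No localization, chaining or concentration inequality is needed. The approximation step reduces to one estimate for kernel sections, with the tanh features given by an explicit formula. The proof also lowers the required context length from $N^3$ to $N$, the moment condition from four moments to two, and the logarithmic factor from $(\log N)^3$ to $(\log N)^{5/2}$.

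## 1 Introduction

In-context learning is the ability of a trained model to adapt its predictions to a prompt while its parameters stay fixed. Linear attention [9] reads the prompt at a cost proportional to its length, because the prompt enters only through averages of finitely many features. If the tokens are independent samples, these averages are integrals against an empirical measure. Training on many prompts is then an instance of domain generalization [4]: one first draws tasks, and then draws examples from each task.

Liu and Zhou [12] analyzed this model for regression functions of finite variation norm on a Gaussian kernel feature space. Their main theorem bounds the expected excess risk by a multiple of
$$N^{-\xi/(2\xi+\gamma/(\gamma-1))}(\log N)^3,$$
where $\xi$ measures the decay of the kernel's shape parameters and $\gamma$ the integrability of the contexts' likelihood ratios. Their proof, the only earlier one we know of, covers the entire hypothesis space. It then combines six tail bounds, obtained from a ratio inequality, the inequalities of Bernstein and McDiarmid, two entropy integrals and a subgaussian concentration inequality. The approximating transformer comes from five successive approximations and an external theorem on tanh networks.

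We show that most of these steps can be removed. Our contributions are the following.

- We bound the whole sampling error through the Rademacher complexity of one attention head. The number of ReLU units never has to be counted, and the argument takes place entirely in expectation.
- We approximate queries and contexts together, by replacing each kernel section with a single surrogate. This takes the place of four separate error estimates in [12].
- We construct the tanh features from a Taylor polynomial and one difference quotient. No neural network approximation theorem is quoted.

Besides textbook analysis, we use only four standard facts about Rademacher averages and the classical eigenvalues of the univariate Gaussian kernel. Each is stated where it is needed. No result of [12] is used.

Section 2 describes the model. Section 3 states the results and outlines the argument, and Section 4 discusses its sources. Complete proofs are in Appendices A and B.

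## 2 Linear Transformers and the Learning Problem

The definitions in this section are those of [12]. Let $\mathcal X=\mathbb R^d$, and let $\mathcal Y$ be the closed Euclidean ball of radius $M$ centered at $0$ in $\mathbb R^d$. Write $\mathcal B_2(\mathcal X)$ for the Borel probability measures with finite second moment, equipped with the Wasserstein-2 metric. Inputs are pairs $(\rho,x)\in\Omega=\mathcal B_2(\mathcal X)\times\mathcal X$.

### 2.1 Linear Transformers

The maps $\sigma(u)=\max\{u,0\}$, $\tanh$ and $\mathcal T_v(u)=\operatorname{sgn}(u)\min\{v,|u|\}$ act coordinatewise on vectors. Fix constants $C_F,c_1,c_2,c_3>0$ and $C_{\mathcal B}>1$. The integers $m=m(n)$ and $\tilde m=\tilde m(n)$ are specified in (5) below.

**Definition 1.** For $n\ge2$, let $\mathcal N_n$ be the set of *features* $\phi(x)=\prod_{l=1}^d\mathcal T_1(g_l(x^{(l)}))$ in which each $g_l:\mathbb R\to\mathbb R$ is a network
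$$t\mapsto W_2\tanh\big(W_1\tanh(W_0t+\beta_0)+\beta_1\big) \tag{1}$$
with two hidden layers of width $8\tilde m$, all of whose parameters have absolute value at most $\Theta_n=c_1(c_2\log n)^{c_3(\log n)^2}$. The hypothesis space $\mathcal H_{\mathrm T_n}$ consists of the maps
$$\mathrm T(\rho,x)=\sum_{j=1}^n\alpha_j\,\sigma\Bigg(\sum_{p,q=1}^m\phi_q(x)\,\mathcal T_{C_{\mathcal B}}\Big[\int\phi_p(y)A^{(j)}_{p,q}\,y\,d\rho(y)\Big]+b_j\Bigg)+b_0, \tag{2}$$
where $\phi_1,\dots,\phi_m\in\mathcal N_n$, $A^{(j)}_{p,q}\in\mathbb R^{d\times d}$, $b_j\in\mathbb R^d$, and, for $1\le j\le n$,
$$\|\alpha\|_1\le2C_F,\qquad\sum_{p,q}\|A^{(j)}_{p,q}\|_F^2\le d,\qquad\|b_j\|_2\le\sqrt{2dC_{\mathcal B}},\qquad\|b_0\|_2\le C_F\sqrt{2dC_{\mathcal B}}. \tag{3}$$

Every feature satisfies $|\phi|\le1$. By Cauchy–Schwarz, (3) implies
$$\sum_{p,q}\|A^{(j)}_{p,q}\|_F\le m\sqrt d. \tag{4}$$

### 2.2 Two-Staged Sampling

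**Definition 2.** Tasks $\rho^{(1)}_{XY},\dots,\rho^{(N)}_{XY}$ are drawn independently from a probability measure $\mathcal P_{\mathcal G}$ on $\mathcal B_2(\mathcal X\times\mathcal Y)$. Given the tasks, the pairs $(X_{ij},Y_{ij})\sim\rho^{(i)}_{XY}$, $1\le j\le\vartheta$, are independent. The *ground truth context* $\rho_i$ is the $\mathcal X$-marginal of task $i$. The *accessible context* is $\hat\rho_i=\vartheta^{-1}\sum_j\delta_{X_{ij}}$.

The population and empirical risks of $\Phi:\Omega\to\mathbb R^d$ are
$$\mathcal E(\Phi)=\mathbb E\|\Phi(\rho_1,X_{11})-Y_{11}\|_2^2,\qquad\mathcal E_{\mathbb S}(\Phi)=\frac1{N\vartheta}\sum_{i,j}\|\Phi(\hat\rho_i,X_{ij})-Y_{ij}\|_2^2.$$
Let $\nu_{\mathcal G}$ be the law of $(\rho_1,X_{11})$, and let $\Phi_{\mathcal G}$ be the regression function of $Y_{11}$ on this pair. Then $\mathcal E(\Phi)-\mathcal E(\Phi_{\mathcal G})=\|\Phi-\Phi_{\mathcal G}\|^2_{L^2(\nu_{\mathcal G})}$.

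The estimator is $\mathscr T_M(\mathrm T_{\mathbb S,n})$, where $\mathrm T_{\mathbb S,n}$ is any measurable minimizer of $\mathcal E_{\mathbb S}$ over $\mathcal H_{\mathrm T_n}$ and $\mathscr T_M$ is the Euclidean projection onto $\mathcal Y$. Since (2) is continuous in parameters that range over a compact set, minimizers exist. For the same reason, the suprema of the random processes below may be taken over countable sets.

### 2.3 Latent Feature Space

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of
$$k_{\boldsymbol\lambda}(x,y)=\exp\Big(-\sum_{l=1}^d\lambda_l^2(x^{(l)}-y^{(l)})^2\Big).$$
Its sections $k_x=k_{\boldsymbol\lambda}(x,\cdot)$ are unit vectors.

**Definition 3.** The context embedding and the latent feature map are
$$K_{\boldsymbol\lambda}(\rho)=\int k_y\otimes y\,d\rho(y),\qquad\mathrm I_{\boldsymbol\lambda}(\rho,x)=K_{\boldsymbol\lambda}(\rho)\otimes k_x\in\mathcal H_{\mathcal F}:=(\mathcal H\otimes\mathbb R^d)\otimes\mathcal H.$$

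**Definition 4.** Let $\mathrm B$ be the weakly compact set of linear maps $W:\mathcal H_{\mathcal F}\oplus\mathbb R\to\mathbb R^d$ with $\|W\|_{\rm op}\le1$. The *variation norm* $\|F\|_{\mathcal F_1}$ is the infimum of the total variation $\|\mu\|$ over signed Radon measures $\mu$ on $\mathrm B$ such that $F(h)=\int\sigma(Wh)\,d\mu(W)$ for all $h$.

Each map $W\mapsto\sigma(Wh)$ is weakly continuous, so a finite infimum is attained by the Banach–Alaoglu theorem.

## 3 Main Results

Let $\rho_\kappa=N(0,\kappa^2\mathrm I_d)$ and $\omega_\kappa(\rho)=d\rho/d\rho_\kappa$. The following assumptions hold throughout.

**Assumption 1.** Almost surely, $\int\|x\|_2^2\,d\rho_1(x)\le C_{\mathcal B}$.

**Assumption 2.** For some $\gamma>1$ and $\kappa,C_{\mathcal G}>0$, we have $\mathbb E\|\omega_\kappa(\rho_1)\|^2_{L^\gamma(\rho_\kappa)}\le C_{\mathcal G}$.

**Assumption 3.** For some $C_\theta,\theta>0$, the decreasing rearrangement of the shape parameters satisfies $0<\lambda_{(l)}\le C_\theta l^{-\theta}$ for $1\le l\le d$.

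**Remark.** Assumptions 2 and 3 are those of [12]. Assumption 1 follows from the condition $\int\|x\|_2^4\,d\rho_1\le C_{\mathcal B}^2$ imposed there.

Fix $0<\xi<\theta$ and, as in [12], set
$$\gamma'=\frac\gamma{\gamma-1},\qquad a=\frac{\gamma'}\xi,\qquad m=\lceil n^{a/2}\rceil,\qquad\tilde m=\Big\lceil\Big(\frac12+\frac a4\Big)\log n\Big\rceil. \tag{5}$$
The letters $C,c,n_0$ denote positive constants that depend only on $\kappa,\gamma,\xi,\theta,C_\theta,C_{\mathcal G},C_{\mathcal B},C_F,c_1,c_2,c_3$, and in sampling estimates also on $M$. They never depend on $d,n,N$ or $\vartheta$. The values of $C$ and $c$ may change between occurrences.

### 3.1 Approximation of the Regression Function

**Theorem 1.** *Let $\Phi_{\mathcal G}=F(\mathrm I_{\boldsymbol\lambda}(\cdot),1)$ with $\|F\|_{\mathcal F_1}\le C_F$. For every $n\ge2$, some $\mathrm T\in\mathcal H_{\mathrm T_n}$ satisfies*
$$\|\mathrm T-\Phi_{\mathcal G}\|^2_{L^2(\nu_{\mathcal G})}\le\frac{Cd^3}n\qquad\text{and}\qquad\sup_\Omega\|\mathrm T\|_2\le2C_F\sqrt{d(1+C_{\mathcal B})}.$$

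**Remark.** The approximation theorem in [12, Section 3.1] allows $2n$ ReLU units with the same $m$ and $\tilde m$. It follows by appending zero units to our construction.

### 3.2 Generalization of Empirical Risk Minimization

**Theorem 2.** *Let $\Phi_{\mathcal G}$ be as in Theorem 1. Let $\mathcal K_1>0$ and $\vartheta\ge N\ge2$, and suppose that $n=\lfloor\mathcal K_1N^{1/(2+a)}\rfloor\ge2$. Then*
$$\mathbb E\,\|\mathscr T_M(\mathrm T_{\mathbb S,n})-\Phi_{\mathcal G}\|^2_{L^2(\nu_{\mathcal G})}\le\mathcal K_3\,N^{-\frac{\xi}{2\xi+\gamma/(\gamma-1)}}(\log N)^{5/2},$$
*where $\mathcal K_3=Cd^3\big(\mathcal K_1^{-1}+\mathcal K_1^{a/2}\big)\big(\log(e+\mathcal K_1)\big)^{5/2}$.*

**Remark.** The main theorem of [12, Section 3.2] follows by taking $\vartheta=N^3$ and the value of $\mathcal K_1$ chosen there. The constant $\mathcal K_3$ grows polynomially in $d$ whenever $\mathcal K_1$ and $\mathcal K_1^{-1}$ are polynomially bounded. For $\mathcal K_1=1$ it is $Cd^3$. As in the proof in [12], it also depends on the label bound $M$.

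### 3.3 Proof Sketch

For Theorem 1, let $\psi_1,\dots,\psi_m$ be the leading eigenfunctions of the kernel, and let $\phi_q$ be a feature close to $\psi_q$. We replace $k_x$ by
$$\tilde k_x=\sum_{q\le m}\phi_q(x)\psi_q$$
in both places where a kernel section occurs in $\mathrm I_{\boldsymbol\lambda}$. Every linear map of the resulting tensor is a linear attention layer. Sampling neurons from the measure that represents $F$ then gives the transformer.

For Theorem 2, inequality (4) shows that each coordinate of an attention layer is a combination of single heads with total weight at most $m\sqrt d$. Convex combinations do not increase Rademacher complexity, and a single head has only $O(d\log^2n)$ parameters. Up to logarithms and powers of $d$, the excess risk is therefore at most
$$\frac1n+\frac m{\sqrt N}+\frac m{\sqrt\vartheta}.$$
Since $m\asymp n^{a/2}$ and $N\asymp n^{2+a}$, the second term has the same order as the first, and the third is no larger than the second.

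## 4 Related Works and Discussions

### 4.1 Two-Staged Sampling and Norm-Based Bounds

The model and the rate are due to Liu and Zhou [12], building on their work on distribution regression [13]. Separating the error caused by empirical contexts from the remaining sampling error goes back to Blanchard et al. [4]. From [12] we keep the use of vector contraction and the reduction of the context error to a supremum over one feature.

Bounding the complexity of a network by that of one unit is a standard technique [3]. Bach [1] and E, Ma and Wu [6] combine it with approximation bounds for shallow networks, and norm-based bounds for softmax attention appear in [7, 21]. Such bounds scale as $N^{-1/2}$, so they may look too weak for a theorem originally proved by a fast-rate argument. However, the fast-rate term in [12] is $nm^2/N$ up to logarithms. It balances $1/n$ exactly when $m/\sqrt N$ does.

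### 4.2 Approximation by Neural Networks

Our approximation follows the plan of [12]: sample neurons, truncate a Gaussian eigenexpansion, change measure by Hölder's inequality, and bound the output with pairs of ReLU units. The surrogate $\tilde k_x$ is what shortens the calculation. The sampling step is Maurey's argument [18], used for networks by Barron [2] and in the vector-valued case by Korolev [10]. The eigenvalue summation is taken from Fasshauer, Hickernell and Woźniakowski [8].

For tanh features, [12] relies on the theory of De Ryck, Lanthaler and Mishra [5], which combines local polynomials with an approximate partition of unity. We use one global exponential sum instead. The construction draws on three known ideas: the description of the Gaussian RKHS by entire functions [20], the Paterson–Stockmeyer splitting of a polynomial into blocks [16], and difference quotients of the activation function [17].

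### 4.3 Conclusion

The generalization rate of Liu and Zhou follows from one approximation estimate for kernel sections and one complexity estimate for attention heads. The likelihood ratio assumption is needed only for the first. Our oracle inequality is in expectation, which is all their theorem requires. We do not reproduce their intermediate tail bounds, and we make no claim that the exponent is optimal.

## Appendix A. Proof Details

Call $\rho$ *admissible* if $\int\|y\|_2^2\,d\rho\le C_{\mathcal B}$. Ground truth contexts are almost surely admissible. For admissible $\rho$,
$$\|\mathrm I_{\boldsymbol\lambda}(\rho,x)\|=\|K_{\boldsymbol\lambda}(\rho)\|\le\int\|y\|_2\,d\rho\le\sqrt{C_{\mathcal B}}. \tag{6}$$

### A.1 Theorem 1: Approximation by Surrogate Kernel Sections

The following lemma is proved in Appendix B.

**Lemma 3.** *For $n\ge n_0$, there are orthonormal $\psi_1,\dots,\psi_m\in\mathcal H$ and features $\phi_1,\dots,\phi_m\in\mathcal N_n$ such that $\tilde k_x=\sum_q\phi_q(x)\psi_q$ satisfies*
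$$\int\langle f,k_x-\tilde k_x\rangle^2\,d\rho(x)\le\epsilon_\rho^2\|f\|^2_{\mathcal H},\qquad\epsilon_\rho^2:=\frac{Cd^2}n\|\omega_\kappa(\rho)\|_{L^\gamma(\rho_\kappa)},$$
*for all $f\in\mathcal H$ and all $\rho$ with $\omega_\kappa(\rho)\in L^\gamma(\rho_\kappa)$.*

We may take $n_0\ge1$. By (6), $\|\Phi_{\mathcal G}\|_2\le C_F\sqrt{1+C_{\mathcal B}}$ almost everywhere, so $\mathrm T=0$ proves Theorem 1 when $n\le n_0d^2$. Assume from now on that $n>n_0d^2$.

*Replacing the kernel sections.* Put $\tilde K(\rho)=\int\tilde k_y\otimes y\,d\rho(y)$ and $\tilde{\mathrm I}(\rho,x)=\tilde K(\rho)\otimes\tilde k_x$. For each coordinate $l$, Cauchy–Schwarz and Lemma 3 give
$$\Big\|\int(k_y-\tilde k_y)\,y^{(l)}d\rho\Big\|_{\mathcal H}=\sup_{\|f\|_{\mathcal H}\le1}\int\langle f,k_y-\tilde k_y\rangle\,y^{(l)}d\rho\le\epsilon_\rho\|y^{(l)}\|_{L^2(\rho)}.$$
For admissible $\rho$, summing the squares yields $\|K_{\boldsymbol\lambda}(\rho)-\tilde K(\rho)\|\le\sqrt{C_{\mathcal B}}\,\epsilon_\rho$. Hence $\|\tilde K(\rho)\|\le\sqrt{C_{\mathcal B}}(1+\epsilon_\rho)$. Now write
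$$(\mathrm I_{\boldsymbol\lambda}-\tilde{\mathrm I})(\rho,x)=\big(K_{\boldsymbol\lambda}(\rho)-\tilde K(\rho)\big)\otimes k_x+\tilde K(\rho)\otimes(k_x-\tilde k_x).$$
Let $V:\mathcal H_{\mathcal F}\to\mathbb R^d$ be linear with $\|V\|_{\rm op}\le1$. Each coordinate of $h\mapsto V(\tilde K(\rho)\otimes h)$ is a functional on $\mathcal H$ of norm at most $\|\tilde K(\rho)\|$. Applying Lemma 3 to these $d$ functionals gives
$$\|V(\mathrm I_{\boldsymbol\lambda}-\tilde{\mathrm I})(\rho,\cdot)\|_{L^2(\rho)}\le\sqrt{C_{\mathcal B}}\big(\epsilon_\rho+\sqrt d\,(1+\epsilon_\rho)\epsilon_\rho\big).$$
We square, average over $\rho$, and use Assumption 2 and $n>d^2$:
$$\|V(\mathrm I_{\boldsymbol\lambda}-\tilde{\mathrm I})\|^2_{L^2(\nu_{\mathcal G})}\le Cd\Big(\frac{d^2}n+\frac{d^4}{n^2}\Big)\le\frac{Cd^3}n. \tag{7}$$

*Sampling the neurons.* Represent $F$ by a measure $\mu$ with $\|\mu\|\le C_F$. We may assume $\mu\ne0$. Let $J=\lfloor n/2\rfloor$, draw $W_1,\dots,W_J$ independently from $|\mu|/\|\mu\|$, and set $\alpha_j=\frac{\|\mu\|}J\frac{d\mu}{d|\mu|}(W_j)$. Then $\sum_j|\alpha_j|\le C_F$. The random vector $\sum_j\alpha_j\sigma(W_jh)$ has mean $F(h)$ and mean squared error at most $C_F^2\|h\|^2/J$.

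Write $W_j(h,1)=V_jh+b_j$ for $h\in\mathcal H_{\mathcal F}$, so that $\|V_j\|_{\rm op}\le1$ and $\|b_j\|_2\le1$. By (6) and Fubini's theorem, we can fix a realization with
$$\Big\|\Phi_{\mathcal G}-\sum_{j=1}^J\alpha_j\sigma(V_j\mathrm I_{\boldsymbol\lambda}+b_j)\Big\|^2_{L^2(\nu_{\mathcal G})}\le\frac{C_F^2(1+C_{\mathcal B})}J. \tag{8}$$

*Assembling the transformer.* Define $A^{(j)}_{p,q}y=V_j((\psi_p\otimes y)\otimes\psi_q)$. Orthonormality gives $\|A^{(j)}_{p,q}\|_{\rm op}\le1$ and $\sum_{p,q}\|A^{(j)}_{p,q}\|_F^2\le\|V_j\|^2_{\rm HS}\le d$. Let
$$z_j(\rho,x)=\sum_{p,q}\phi_q(x)\,\mathcal T_{C_{\mathcal B}}\Big[\int\phi_p(y)A^{(j)}_{p,q}y\,d\rho\Big],\qquad s_j(z)=\sigma(z+b_j)-\sigma\big(z-\sqrt{C_{\mathcal B}}\,\mathbf 1_d\big),$$
and set $\mathrm T=\sum_{j\le J}\alpha_js_j(z_j)$. This map has $2J\le n$ ReLU units and satisfies (3), so it belongs to $\mathcal H_{\mathrm T_n}$.

The map $s_j$ is 1-Lipschitz, and its $l$th coordinate lies in $[0,b_j^{(l)}+\sqrt{C_{\mathcal B}}]$. Thus $\|\mathrm T\|_2\le C_F(1+\sqrt{dC_{\mathcal B}})$ on all of $\Omega$, which implies the required uniform bound.

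For admissible $\rho$, each integral in $z_j$ has norm at most $\sqrt{C_{\mathcal B}}\le C_{\mathcal B}$. The truncation is then inactive, and $z_j=V_j\tilde{\mathrm I}$. Moreover, $s_j(V_j\mathrm I_{\boldsymbol\lambda})=\sigma(V_j\mathrm I_{\boldsymbol\lambda}+b_j)$ by (6). The $L^2(\nu_{\mathcal G})$ distance from $\mathrm T$ to the sum in (8) is therefore at most $C_F\max_j\|V_j(\mathrm I_{\boldsymbol\lambda}-\tilde{\mathrm I})\|_{L^2(\nu_{\mathcal G})}$. Combining (7) and (8) proves the theorem. ∎

### A.2 Oracle Inequality: Reduction to a Single Head

For i.i.d. $Z_1,\dots,Z_k$ and independent uniform signs $\varepsilon_i$, write
$$\mathfrak R_k(\mathcal C)=\mathbb E\sup_{f\in\mathcal C}\Big|\frac1k\sum_{i=1}^k\varepsilon_if(Z_i)\Big|.$$
By the triangle inequality, the linear combinations of members of $\mathcal C$ with total absolute weight at most $r$ have complexity at most $r\,\mathfrak R_k(\mathcal C)$. We also use four standard facts.

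- **(R1)** Symmetrization [19, Lemma 26.2]: $\mathbb E\sup_f\big(\mathbb Ef(Z_1)-\frac1k\sum_if(Z_i)\big)\le2\,\mathbb E\sup_f\frac1k\sum_i\varepsilon_if(Z_i)$.
- **(R2)** Massart's lemma [14], followed by Jensen's inequality: if $\mathcal C$ is finite and $|f|\le G$ for all $f\in\mathcal C$, then $\mathfrak R_k(\mathcal C)\le\big(2\,\mathbb E[G(Z_1)^2]\log(2|\mathcal C|)/k\big)^{1/2}$.
- **(R3)** Contraction [11, Theorem 4.12]: $\mathfrak R_k(\sigma\circ\mathcal C)\le2\,\mathfrak R_k(\mathcal C)$.
- **(R4)** Vector contraction [15]: let $\mathcal C$ be an $\mathbb R^d$-valued class with coordinate classes $\mathcal C^{(l)}$. If each $h(\cdot,z)$ is $L$-Lipschitz for the Euclidean norm, then $\mathbb E\sup_f\frac1k\sum_i\varepsilon_ih(f(Z_i),Z_i)\le\sqrt2L\sum_l\mathfrak R_k(\mathcal C^{(l)})$.

Put $\Delta_k=d\,(\log(nk))^{5/2}/\sqrt k$. This subsection proves the following inequality.

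**Proposition 4.** *For every fixed $\mathrm T^*\in\mathcal H_{\mathrm T_n}$ with $\sup_\Omega\|\mathrm T^*\|_2\le S$,*
$$\mathbb E\,\mathcal E(\mathscr T_M(\mathrm T_{\mathbb S,n}))-\mathcal E(\mathrm T^*)\le Cm\sqrt d\,\big(d\,\Delta_N+(1+S)\Delta_\vartheta\big).$$

#### A.2.1 Complexity of One Head

Define a class of integrands and a class of *heads* by
$$\mathcal U=\big\{y\mapsto\phi(y)\,u^Ty:\ \phi\in\mathcal N_n,\ \|u\|_2\le1\big\},$$
$$\mathcal V=\Big\{(\rho,x)\mapsto\phi(x)\,\mathcal T_w\Big(\int f\,d\rho\Big):\ \phi\in\mathcal N_n,\ f\in\mathcal U,\ 0\le w\le\sqrt{C_{\mathcal B}}\Big\}.$$

**Lemma 5.** *For every $k\ge1$, we have $\mathfrak R_k(\mathcal U)\le C\Delta_k$ under any admissible $\rho$, and $\mathfrak R_k(\mathcal V)\le C\Delta_k$ under $\nu_{\mathcal G}$.*

*Proof.* A feature has $D=d(64\tilde m^2+32\tilde m)$ parameters. A member of $\mathcal U$ or $\mathcal V$ thus has at most $2D+d+1\le3D$ parameters. All of them lie in $[-B,B]$, where $B=\Theta_n+C_{\mathcal B}$.

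Consider two parameter vectors that differ by at most $\eta$ in each entry. Each partial derivative of (1) with respect to a parameter is bounded by $8\tilde mB^2(1+|t|)$. The factors of a feature lie in $[-1,1]$, so the corresponding features differ at $x$ by at most $\eta L(1+\|x\|_2)$, where $L=8\tilde mB^2D$. The corresponding members of $\mathcal U$ then differ at $y$ by at most
$$\eta\big(L(1+\|y\|_2)+\sqrt d\,\big)\|y\|_2.$$
This has integral at most $CL\eta$ under any admissible $\rho$. Since $\mathcal T_w(z)$ is 1-Lipschitz in each of $w$ and $z$, the corresponding heads differ by at most $CL\eta(1+\|x\|_2)$ for admissible $\rho$. This bound has $\nu_{\mathcal G}$-mean at most $CL\eta$.

Take $\eta=1/(Lk)$. Divide the parameter cube into at most $(3B/\eta)^{3D}$ cells of side at most $\eta$, and choose one feasible point from each cell that contains one. Passing to this finite class changes the complexity by at most $CL\eta=C/k$. Apply (R2), with $G(y)=\|y\|_2$ for $\mathcal U$ and $G=\sqrt{C_{\mathcal B}}$ for $\mathcal V$. Both complexities are at most
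$$\frac Ck+C\sqrt{\frac{D\log(3BLk)}k}.$$
Finally, $D\le Cd(\log n)^2$ and $\log B\le C(\log n)^3$, so $\log(3BLk)\le Cd(\log(nk))^3$. ∎

#### A.2.2 Sampling Error with Ground Truth Contexts

Fix a coordinate $l$, and write a nonzero $l$th row of $A^{(j)}_{p,q}$ as $ru^T$ with $r>0$ and $\|u\|_2=1$. Put $f(y)=\phi_p(y)u^Ty$. For admissible $\rho$ we have $|\int f\,d\rho|\le\sqrt{C_{\mathcal B}}$, and hence
$$\phi_q(x)\,\mathcal T_{C_{\mathcal B}}\Big(r\int f\,d\rho\Big)=r\,\phi_q(x)\,\mathcal T_w\Big(\int f\,d\rho\Big),\qquad w=\min\{C_{\mathcal B}/r,\sqrt{C_{\mathcal B}}\}.$$
By (4), the $l$th coordinate of each inner sum in (2) is therefore a combination of heads with total weight at most $m\sqrt d$. The constant functions with values in $[-b,b]$ have complexity at most $b/\sqrt N$. Thus (3), (R3) and Lemma 5 give
$$\mathfrak R_N\big(\mathcal H^{(l)}_{\mathrm T_n}\big)\le4C_F\Big(m\sqrt d\,\mathfrak R_N(\mathcal V)+\sqrt{2dC_{\mathcal B}/N}\Big)+C_F\sqrt{2dC_{\mathcal B}/N}\le Cm\sqrt d\,\Delta_N.$$

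Let $\mathcal E^\circ$ be the empirical risk with each $\hat\rho_i$ replaced by $\rho_i$. It is the average over $j\le\vartheta$ of
$$\mathcal E_j^\circ(\Phi)=\frac1N\sum_{i=1}^N\|\Phi(\rho_i,X_{ij})-Y_{ij}\|_2^2.$$
For each fixed $j$, the $N$ triples $(\rho_i,X_{ij},Y_{ij})$ are i.i.d., and their law does not depend on $j$. For $y\in\mathcal Y$, the loss $u\mapsto\|\mathscr T_M(u)-y\|_2^2$ is $4M$-Lipschitz. The supremum of an average is at most the average of the suprema, so (R1) and (R4) yield
$$\mathbb E\sup_{\mathrm T\in\mathcal H_{\mathrm T_n}}(\mathcal E-\mathcal E^\circ)(\mathscr T_M\mathrm T)\le\mathbb E\sup_{\mathrm T\in\mathcal H_{\mathrm T_n}}(\mathcal E-\mathcal E_1^\circ)(\mathscr T_M\mathrm T)\le8\sqrt2M\sum_{l=1}^d\mathfrak R_N\big(\mathcal H^{(l)}_{\mathrm T_n}\big)\le Cmd^{3/2}\Delta_N. \tag{9}$$

#### A.2.3 Sampling Error with Accessible Contexts

Set
$$\Gamma_i=\sup_{\phi\in\mathcal N_n}\Big\|\int\phi(y)\,y\,d(\rho_i-\hat\rho_i)\Big\|_2=\sup_{f\in\mathcal U}\int f\,d(\rho_i-\hat\rho_i).$$
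Applying (R1) and Lemma 5 conditionally on task $i$ gives $\mathbb E\Gamma_i\le C\Delta_\vartheta$. Both $\sigma$ and $\mathcal T_{C_{\mathcal B}}$ are 1-Lipschitz, so (3) and (4) imply
$$\|\mathrm T(\rho_i,x)-\mathrm T(\hat\rho_i,x)\|_2\le2C_Fm\sqrt d\,\Gamma_i\qquad\text{for all }\mathrm T\in\mathcal H_{\mathrm T_n},\ x\in\mathcal X. \tag{10}$$
Because (10) holds for every $x$, it applies to $X_{ij}$ even though $\hat\rho_i$ depends on that sample.

*Proof of Proposition 4.* Write $\bar{\mathrm T}=\mathscr T_M(\mathrm T_{\mathbb S,n})$. Projection onto $\mathcal Y$ cannot increase the distance to a label, so $\mathcal E_{\mathbb S}(\bar{\mathrm T})\le\mathcal E_{\mathbb S}(\mathrm T_{\mathbb S,n})\le\mathcal E_{\mathbb S}(\mathrm T^*)$. Consequently
$$\mathcal E(\bar{\mathrm T})-\mathcal E(\mathrm T^*)\le(\mathcal E-\mathcal E^\circ)(\bar{\mathrm T})+(\mathcal E^\circ-\mathcal E_{\mathbb S})(\bar{\mathrm T})+(\mathcal E_{\mathbb S}-\mathcal E^\circ)(\mathrm T^*)+(\mathcal E^\circ-\mathcal E)(\mathrm T^*).$$
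The mean of the first term is bounded by (9), and the last term has mean zero. In the two middle terms the loss is Lipschitz with constants $4M$ and $2(M+S)$, respectively. By (10), their sum is at most
$$(6M+2S)\cdot2C_Fm\sqrt d\cdot\frac1N\sum_i\Gamma_i,$$
whose mean is at most $C(1+S)m\sqrt d\,\Delta_\vartheta$. ∎

### A.3 Theorem 2: Generalization Rate

The function $(\log t)^{5/2}/\sqrt t$ decreases for $t\ge e^5$, and it is bounded above and away from zero on $[2,e^5]$. Hence $\Delta_\vartheta\le C\Delta_N$ for $\vartheta\ge N$. Applying Proposition 4 to the transformer of Theorem 1, for which $S\le C\sqrt d$, gives
$$\mathbb E\,\|\mathscr T_M(\mathrm T_{\mathbb S,n})-\Phi_{\mathcal G}\|^2_{L^2(\nu_{\mathcal G})}\le Cd^3\Big(\frac1n+\frac m{\sqrt N}(\log(nN))^{5/2}\Big).$$
For $n=\lfloor\mathcal K_1N^{1/(2+a)}\rfloor\ge2$ and $N\ge2$, we have
$$\frac1n\le\frac2{\mathcal K_1}N^{-\frac1{2+a}},\qquad\frac m{\sqrt N}\le\frac{2n^{a/2}}{\sqrt N}\le2\mathcal K_1^{a/2}N^{-\frac1{2+a}},\qquad\log(nN)\le4\log(e+\mathcal K_1)\log N.$$
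Since $1/(2+a)=\xi/(2\xi+\gamma')$, the theorem follows. ∎

## Appendix B. Approximation in the Gaussian RKHS

It remains to prove Lemma 3. In this appendix, $\|\cdot\|_*$ denotes the norm of $L^{2\gamma'}(\rho_\kappa)$.

### B.1 Spectral Truncation

We use the classical eigenexpansion of the Gaussian kernel. The RKHS of $e^{-\lambda^2(s-t)^2}$ on $\mathbb R$ has an orthonormal basis that is orthogonal in $L^2(N(0,\kappa^2))$, with squared $L^2$ norms $(1-\eta_\lambda)\eta_\lambda^j$ for $j\ge0$, where
$$\eta_\lambda=\frac{4\kappa^2\lambda^2}{1+4\kappa^2\lambda^2+\sqrt{1+8\kappa^2\lambda^2}}.$$
The case $\kappa^2=1/2$ is stated in [8, Section 3], and the general case follows by rescaling.

Products of these functions form an orthonormal basis $(\psi_q)_{q\ge1}$ of $\mathcal H$ that is orthogonal in $L^2(\rho_\kappa)$. Order it so that $r_q=\|\psi_q\|^2_{L^2(\rho_\kappa)}$ is nonincreasing. By Assumption 3,
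$$\eta_{\lambda_{(l)}}\le\bar\eta_l:=\Big(1+\frac{l^{2\theta}}{2\kappa^2C_\theta^2}\Big)^{-1}<1.$$
For $\tau=1/(2\xi)$ we have $2\theta\tau>1$, so $\sum_l\bar\eta_l^\tau<\infty$. Therefore
$$m\,r_{m+1}^\tau\le\sum_qr_q^\tau\le\prod_{l=1}^\infty(1-\bar\eta_l^\tau)^{-1}\le C,$$
and (5) gives $r_{m+1}\le Cm^{-2\xi}\le Cn^{-\gamma'}$.

Let $P$ be the orthogonal projection of $\mathcal H$ onto the span of $\psi_1,\dots,\psi_m$. If $\|f\|_{\mathcal H}\le1$, then $|f-Pf|\le1$ pointwise, because the sections $k_x$ are unit vectors. Hence $\|f-Pf\|_*^{2\gamma'}\le\|f-Pf\|^2_{L^2(\rho_\kappa)}\le r_{m+1}$, and so
$$\|f-Pf\|_*\le Cn^{-1/2}. \tag{11}$$

### B.2 Explicit Tanh Networks for the Eigenfunctions

**Lemma 6.** *Let $0<\lambda\le C_\theta$, and let $f$ lie in the unit ball of the RKHS of $e^{-\lambda^2(s-t)^2}$. For an integer $K\ge1$, put $R=K/(\pi C_\theta)$. There is a network $\hat f$ of the form (1), with hidden widths $K+1$ and $2K$ and parameters bounded by $\max\{2C_\theta,e^{30K^2}\}$, such that*
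$$|f(t)-\hat f(t)|\le4e^{-K^2/2}\qquad\text{for }|t|\le R/4.$$

*Proof.* Write $s=t/R$, so that $|s|\le1/4$. Put $\Lambda=e^{2K^2}$ and $\delta=\Lambda^{-5}$.

*An exponential sum.* The functions $e_j(z)=(\sqrt2\lambda z)^je^{-\lambda^2z^2}/\sqrt{j!}$ satisfy $\sum_je_j(t)e_j(t')=e^{-\lambda^2(t-t')^2}$. Hence $f=\sum_jf_je_j$ with $\sum_jf_j^2\le1$. For complex $z$, we have $\sum_j|e_j(z)|^2=e^{4\lambda^2(\operatorname{Im}z)^2}$, with locally uniform convergence. Thus $f$ extends to an entire function with $|f(z)|\le e^{2\lambda^2(\operatorname{Im}z)^2}$.

On the unit disc $|\operatorname{Im}\log(1+w)|<\pi/2$, so the analytic function $f(R\log(1+w))=\sum_jg_jw^j$ is bounded there by $e^{K^2/2}$. Its coefficients are real, and Cauchy's estimate gives $|g_j|\le e^{K^2/2}$. Substituting $w=e^s-1$, which satisfies $|w|\le1/e$, we get
$$|f(t)-p(s)|\le2e^{-K^2/2},\qquad p(s):=\sum_{j<K^2}g_j(e^s-1)^j. \tag{12}$$
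Expand $p$ in powers of $e^s$ and group them in blocks of length $K$:
$$p(s)=\sum_{j=0}^{K-1}e^{jKs}Q_j,\qquad Q_j=\sum_{r=0}^{K-1}p_{jr}e^{rs}.$$
The binomial theorem gives $\sum_{j,r}|p_{jr}|\le e^{K^2/2}2^{K^2}\le\Lambda e^{-K/2}$.

*The network.* A shifted tanh neuron approximates the exponential. Indeed,
$$E(u):=\frac{1+\tanh(u/2+\log\delta)}{2\delta^2}=\frac{e^u}{1+\delta^2e^u}$$
satisfies $0<E(u)\le e^u$, $|E(u)-e^u|\le\delta^2e^{2u}$ and $|E'(u)-e^u|\le2\delta^2e^{2u}$. Define
$$\tilde s=\frac{\tanh(\delta s)}\delta,\qquad\tilde Q_j=\sum_{r=0}^{K-1}p_{jr}E(rs),\qquad\hat f(t)=\sum_{j=0}^{K-1}\frac{E(jK\tilde s+\delta\tilde Q_j)-E(jK\tilde s)}\delta.$$
The quantities $\tilde s$ and $\tilde Q_j$ are affine in the same $K+1$ first-layer neurons. The output uses $2K$ second-layer neurons and has no bias, because the constants cancel in each difference. The input weights $\delta/R$ and $r/(2R)$ are at most $2C_\theta$. The output weights are $\pm\delta^{-3}/2$, and every other parameter is bounded by $\Lambda/\delta+|\log\delta|\le\delta^{-3}=e^{30K^2}$.

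*The error.* We have $|\tilde s-s|\le\delta^2$, $|\tilde Q_j|\le\Lambda$ and $|\tilde Q_j-Q_j|\le\delta^2\Lambda$. By the mean value theorem, the $j$th summand of $\hat f$ equals $\tilde Q_jE'(u_j)$ for some $u_j$ with
$$|u_j-jKs|\le K^2\delta^2+\delta\Lambda\le2\delta\Lambda\le1.$$
Both $e^{u_j}$ and $e^{jKs}$ are at most $e^{K^2/4+1}\le\Lambda$. Hence $|E'(u_j)-e^{jKs}|\le2\delta^2\Lambda^2+2\delta\Lambda^2\le4\delta\Lambda^2$, and
$$|\hat f(t)-p(s)|\le K(4\delta\Lambda^3+\delta^2\Lambda^2)\le5/\Lambda\le2e^{-K^2/2}.$$
Together with (12), this proves the lemma. ∎

*Proof of Lemma 3.* Each $\psi_q$ is a product of $d$ univariate functions of unit RKHS norm, and these functions take values in $[-1,1]$. Apply Lemma 6 with $K=\tilde m$ to every factor, pad the layers with zeros to width $8\tilde m$, and let $\phi_q$ be the product of the networks clipped by $\mathcal T_1$. The parameters are at most $e^{C(\log n)^2}$. This is at most $\Theta_n$ for $n\ge n_0$, because $\log\Theta_n/(\log n)^2\to\infty$. Thus $\phi_q\in\mathcal N_n$.

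After clipping, the error in the $l$th factor is at most $4e^{-\tilde m^2/2}$ when $|x^{(l)}|\le\tilde m/(4\pi C_\theta)$, and at most $2$ otherwise. The second case has $\rho_\kappa$-probability at most $2e^{-c\tilde m^2}$. Errors add in a product of numbers from $[-1,1]$, so $\|\psi_q-\phi_q\|_*\le Cde^{-c\tilde m^2}$.

For $\|f\|_{\mathcal H}\le1$, put
$$g(x)=\langle f,k_x-\tilde k_x\rangle=(f-Pf)(x)+\sum_{q\le m}\langle f,\psi_q\rangle\big(\psi_q(x)-\phi_q(x)\big).$$
By (11) and Cauchy–Schwarz,
$$\|g\|_*\le Cn^{-1/2}+Cd\sqrt m\,e^{-c\tilde m^2}\le Cd\,n^{-1/2},$$
where the last step uses $m\le2n^{a/2}$ and $\tilde m\ge\frac12\log n$. Hölder's inequality now gives
$$\int g^2\,d\rho\le\|\omega_\kappa(\rho)\|_{L^\gamma(\rho_\kappa)}\|g\|_*^2\le\frac{Cd^2}n\|\omega_\kappa(\rho)\|_{L^\gamma(\rho_\kappa)}.$$
The case of general $f$ follows by homogeneity. ∎
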